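# Single-swap local search for Euclidean $k$-means has locality gap $10.3621\ldots$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case approximation factor of single-swap local search for Euclidean $k$-means. Kanungo et al. showed in 2002 that this factor lies between $9$ and $25$. We prove that it equals an explicit algebraic number $\rho^*=10.3621\ldots$. The upper bound holds in every dimension and for every set of candidate centers, even if some centers are fixed in advance. The lower bound holds even when the candidates contain a globally optimal solution. Our key contribution is an inequality that relates the cost of an optimal cluster to the costs of reassigning each of its parts.

## 1 Introduction

The $k$-means objective is a basic tool in unsupervised learning, vector quantization and facility planning. One of the simplest ways to optimize it is to exchange one current center for one new center, and to repeat while the cost decreases. This *single-swap* heuristic is used to improve $k$-means++ seeding [12, 5] and inside differentially private clustering algorithms [11].

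The quality of the heuristic is measured by its *locality gap*, the largest possible ratio between the costs of a local optimum and an optimum. For metric $k$-median, the single-swap gap is exactly $5$ [3]. For Euclidean $k$-means, Kanungo et al. [10] proved an upper bound of $25$ for single swaps and $(3+2/p)^2$ for swaps of $p$ centers. They also proved a lower bound of $9$ for every fixed $p$. This determines the limit for large $p$, but leaves the most practical case, $p=1$, anywhere in $[9,25]$. To our knowledge, neither endpoint has been improved since. The question we study is: *how bad can a $k$-means solution be if no single swap improves it?*

**Our contributions.**

1. We show that every single-swap local optimum is a $\rho^*$-approximation, where $\rho^*=10.3621\ldots$ (Theorem 1). We do not require the centers of the comparison solution to be centroids, and we allow fixed centers.
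2. We construct local optima whose ratio is arbitrarily close to $\rho^*$ (Theorem 2). The locality gap is therefore exactly $\rho^*$.
3. Since $(3+2/10)^2<\rho^*$, it follows that larger swaps have a strictly better worst case than single swaps in Euclidean space.

## 2 Related Work

The closest work is that of Kanungo et al. [10], which builds on Arya et al. [3]. They map each optimal center to its nearest local center and use this map to select $k$ test swaps. A local center may be removed in two of these swaps, which accounts for the difference between $25$ and $9$. Their lower bound uses a high-dimensional grid with a finite candidate set, and one of our two gadgets is an unbalanced version of that grid. Gupta and Tangwongsan [8] simplify the swap analysis and extend it to powers of distances in general metrics. We take the notion of stability with a fixed center from Nguyen et al. [13], who give the bound $25$ for it.

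Beretta et al. [5] prove a factor of $26.64$ for the sampled single-swap algorithm of Lattanzi and Sohler [12], and $9+\varepsilon$ with larger swaps. In fixed dimension, large swaps give an approximation scheme [6, 7]. Algorithms based on linear programming duality achieve factors below $9$ in any dimension [1, 2]. Our subject is the exact guarantee of the unmodified single-swap heuristic.

Our upper bound uses all swaps between the two solutions. We combine them through a weighting function, in the style of classical bin-packing analyses [9]. We certify optimality in our lower bound by a dual argument of the kind used for exact recovery in [4].

## 3 Preliminaries

Let $X\subset\mathbb R^d$ be finite, with weights $w_x>0$. Write
$$\mathrm{cost}(S)=\sum_{x\in X}w_x\min_{s\in S}\|x-s\|^2 .$$

**Definition 1** (Feasible solutions). Given $k$, a candidate set $C\subseteq\mathbb R^d$ and a possibly empty set $Z\subseteq C$ of fixed centers, $S$ is *feasible* if $Z\subseteq S\subseteq C$ and $|S|=k$.

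**Definition 2** (Stability). For $\tau\ge0$, a feasible $S$ is *$\tau$-stable* if
$$\mathrm{cost}\big((S\setminus\{s\})\cup\{o\}\big)\ge\mathrm{cost}(S)-\tau\qquad\text{for all } s\in S\setminus Z,\ o\in C.$$
A *local optimum* is a $0$-stable solution. The *locality gap* is the least $\rho$ such that $\mathrm{cost}(S)\le\rho\,\mathrm{cost}(O)$ for every instance, every local optimum $S$ and every feasible $O$.

We use two standard identities. If a set $Y$ has total weight $M$, centroid $m$ and $c_*=\sum_{x\in Y}w_x\|x-m\|^2$, then
$$\sum_{x\in Y}w_x\|x-s\|^2=c_*+M\|s-m\|^2,\qquad \sum_{x,y\in Y}w_xw_y\|x-y\|^2=2Mc_*. \tag{1}$$

**The constant.** Let $c_0=(\sqrt5+2\sqrt2)^{-2}=1/(13+4\sqrt{10})$. Let $\theta$ be the larger solution of
$$\theta+c_0\frac{(1+\theta)^2}{\theta}=\frac7{10},$$
and set
$$N=\frac{(1+\theta)^2}{\theta},\qquad \mu_0=\frac{\theta}{1+\theta},\qquad \rho^*=1+\frac N{1-\theta}.$$
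Numerically, $c_0\approx0.0389877$, $\theta\approx0.527554$, $N\approx4.423095$, $\mu_0\approx0.34536$ and $\rho^*\approx10.3621$. By definition,
$$\theta+Nc_0=\tfrac7{10},\qquad N\mu_0(1-\mu_0)=1,\qquad N\mu_0(1-2\mu_0)=1-\theta. \tag{2}$$

## 4 The Single-Swap Algorithm

**Algorithm.** Given a finite $C$ and $\varepsilon\in(0,1/3)$, start from a feasible solution $S_0$. While some swap of $s\in S\setminus Z$ for $o\in C$ lowers the cost by more than $(\varepsilon/k)\,\mathrm{cost}(S)$, perform it.

**Theorem 1 (Approximation factor of single swaps).** *If $S$ is $\tau$-stable and $O$ is feasible, then $\mathrm{cost}(S)\le\rho^*\,\mathrm{cost}(O)+3k\tau$.*

**Theorem 2 (Tightness).** *For every $\rho<\rho^*$ there is an instance with $Z=\emptyset$ and finite $C$, together with a local optimum $S$ and a feasible $O$, such that $\mathrm{cost}(S)>\rho\,\mathrm{cost}(O)$. Moreover, $O$ is optimal among all sets of $k$ points of $\mathbb R^d$.*

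**Running Time Analysis.** Each swap multiplies the cost by at most $1-\varepsilon/k$, and the output is $\tau$-stable for $\tau=(\varepsilon/k)\,\mathrm{cost}(S)$. Theorem 1 therefore gives the following.

**Corollary 1.** *If the best feasible cost is $OPT>0$, the algorithm stops after at most $(k/\varepsilon)\ln(\mathrm{cost}(S_0)/OPT)$ swaps. Its output has cost at most $\rho^*\,OPT/(1-3\varepsilon)$.*

### 4.1 Upper bound

Theorem 1 is immediate for $k=1$, so let $k\ge2$. For each $x\in X$, fix nearest centers $s_x\in S$ and $o_x\in O$. The price of reassigning $x$ within $S$ is
$$r_x=\min_{s\in S\setminus\{s_x\}}\|x-s\|^2-\|x-s_x\|^2\ge0.$$
The cluster $X_o=\{x:o_x=o\}$ has *cost* $c_o$ and *gain* $g_o$, given by
$$c_o=\sum_{x\in X_o}w_x\|x-o\|^2,\qquad g_o=\sum_{x\in X_o}w_x\|x-s_x\|^2-c_o .$$
The centers of $S$ divide $X_o$ into parts. The first lemma limits how expensive these parts can be to reassign. It is the only place where the upper bound uses Euclidean geometry.

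**Lemma 1 (Reassignment inequality).** *Fix a cluster $X_o$ with cost $c$ and gain $g$, and write $S=\{s_1,\dots,s_k\}$. Suppose that $0\le\ell_j\le\sum_{x\in X_o:\,s_x=s_j}w_xr_x$ for all $j$, and that $\Lambda=\sum_j\ell_j>0$. Then for every $\mu\in(0,1)$ the numbers*
$$W_j=\mu(g+\Lambda)+c/\mu+(1-\mu)\ell_j$$
*are positive and satisfy $\sum_j\ell_j/W_j\le1$.*

*Proof.* Put the origin at the centroid of $X_o$. Let $M$ be the weight of $X_o$, and let $c_*=\sum_xw_x\|x\|^2\le c$ and $g_*=g+c-c_*$. All sums over points range over $X_o$. The quantity
$$Q=\mu g+c/\mu=\mu(g+c)+(1/\mu-\mu)c$$
is nonnegative and at least $\mu g_*+c_*/\mu$.

Since $W_j=Q+\mu\Lambda+(1-\mu)\ell_j$ and $Q+\mu\Lambda\ge\mu\ell_i$, we have $W_j\ge Q+\mu\Lambda\ge\mu W_i>0$ for all $i,j$. Set $b_j=1/W_j$, and write $b_x=b_j$ when $s_x=s_j$. Then $b_x\ge\mu b_y$ for all $x,y$. Let $B=\sum_yw_yb_y^2$.

Define $D(x,y)=\|x-s_y\|^2-\|x-s_x\|^2$. Expanding squares and using (1),
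$$D(x,y)+D(y,x)=2\langle x-y,s_x-s_y\rangle,\qquad \sum_xw_xD(x,y)=M\|s_y\|^2-g_*.$$
By symmetrization, the AM–GM inequality and (1),
$$\begin{aligned}\sum_{x,y}w_xw_yb_xb_yD(x,y)&\le\sum_{x,y}w_xw_y\Big(\frac{\mu M}{2B}\,b_x^2b_y^2\|s_x-s_y\|^2+\frac{B}{2\mu M}\|x-y\|^2\Big)\\&\le\mu M\sum_yw_yb_y^2\|s_y\|^2+\frac{Bc_*}{\mu}.\end{aligned}$$
Substituting $M\|s_y\|^2=g_*+\sum_xw_xD(x,y)$ gives
$$\sum_{x,y}w_xw_y\,b_y(b_x-\mu b_y)\,D(x,y)\le QB.$$
All coefficients on the left are nonnegative. Also $D(x,y)\ge r_x$ if $s_x\ne s_y$, and $D(x,y)=0$ otherwise. With $f_j$ the weight of part $j$, we obtain
$$\sum_{i\ne j}\ell_if_jb_j(b_i-\mu b_j)\le Q\sum_jf_jb_j^2.$$
Adding the terms $i=j$ to both sides and rearranging,
$$\Big(\sum_i\ell_ib_i\Big)\Big(\sum_jf_jb_j\Big)\le\sum_jf_jb_j^2W_j=\sum_jf_jb_j.\qquad\square$$

The next lemma concerns only real numbers. It is proved in Appendix A.

**Lemma 2 (Budget of a cluster).** *Let $g\le1$, $c\ge0$ and $\ell_1,\dots,\ell_k\in[0,1]$. Suppose that either all $\ell_j$ vanish or the conclusion of Lemma 1 holds. Define*
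$$L_j=\max(1,g+\ell_j),\qquad v_j=\ell_j/L_j,\qquad F=1-(1-\theta)g+Nc-\sum_jv_j.$$
*Call $j$ a* reserve *if $v_j>1/4$ and $1.24\le L_j\le1.3$. Then one of the following holds.*

*(a) $F$ is at least $4\cdot10^{-4}$ times the number of reserves.*

*(b) $F<0$, there is no reserve, and some index $j$ satisfies $v_j<0.229$ and*
$$-F\le\min\Big\{1.27\cdot10^{-4},\ \ 0.0174\big(v_j-\tfrac15-(1-g)\big)\Big\}.$$

*Proof of Theorem 1.* We have $\mathrm{cost}(O)=\sum_oc_o$ and $\mathrm{cost}(S)-\mathrm{cost}(O)=\sum_og_o$. If no gain is positive, we are done. Otherwise, rescale the weights and $\tau$ so that $\max_og_o=1$.

**The first step: stability as a covering condition.** For $s\in S\setminus Z$ and $o\in O$, define an *item* of size
$$\ell_{s,o}=\min\Big\{1,\sum_{x\in X_o:\,s_x=s}w_xr_x\Big\}.$$
For $s\in Z$, put $\ell_{s,o}=0$. After swapping $s\notin Z$ for $o$, we may send all of $X_o$ to $o$ and reassign the other points of $s$ within $S\setminus\{s\}$. Stability gives
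$$\tau+\sum_{o'\ne o}\ell_{s,o'}\ge g_o .$$
The truncation at $1$ does not affect this inequality, because $g_o\le1$.

The *bin* of $s\in S\setminus Z$ consists of the items $\ell_{s,o}$ and one dummy item of size $\tau$. Since some gain equals $1$, the total size $T_s$ of the bin satisfies
$$T_s\ge\max(1,\ g_o+\ell_{s,o})\qquad\text{for all } o\in O. \tag{3}$$
For an item of size $\ell$ from cluster $o$, put $L=\max(1,g_o+\ell)$. For a dummy, put $L=1$. The item has *value* $v=\ell/L$ and *share* $\pi=\ell/T_s$. The shares in each bin sum to $1$, and every item satisfies $v\ge\pi$ and $L\le1+\ell$.

**The second step: summing the budgets.** For $o\notin Z$, let $F_o$ be the quantity $F$ of Lemma 2 for the sizes $(\ell_{s,o})_{s\in S}$. For $o\in Z$, let
$$F_o=-(1-\theta)g_o+Nc_o-\sum_sv_{s,o}.$$
A fixed center $o$ belongs to $S$, so $\sum_s\ell_{s,o}\le-g_o\le c_o$. Hence $F_o\ge\theta g_o+Nc_o\ge0$, and all items of this cluster have $L=1$.

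There are $k'=k-|Z|$ bins and $k'$ clusters with $o\notin Z$. Therefore
$$\sum_oF_o+\sum_{\text{items}}(v-\pi)=N\sum_oc_o-(1-\theta)\sum_og_o+k'\tau. \tag{4}$$
Since $1/(1-\theta)<3$, it suffices to show that (4) is nonnegative. The only negative terms on its left side come from clusters of type (b).

**The third step: paying for type (b).** In each cluster of type (b), mark the item provided by Lemma 2. Give every item the *balance* $v-\pi$. Then add $4\cdot10^{-4}$ to the balance of each reserve, and add $F_o<0$ to the balance of the marked item of cluster $o$. By Lemma 2, (4) is at least the sum of all balances. We show that each bin has nonnegative total balance.

Call an item *bad* if its balance is negative, and call minus its balance its *debt*. Bad items are marked. Consider a bin of size $T$ that contains a bad item, and let $\xi=4/5-1/T$.

For a bad item from a cluster of gain $g$, (3) gives $g/T\le1-\pi$, so $1/T\le1-\pi+(1-g)$. By (b), its debt is at most $1.27\cdot10^{-4}$, and also at most
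$$0.0174\big(v-\tfrac15-(1-g)\big)-(v-\pi)\le0.0174\big(\pi-\tfrac15-(1-g)\big)\le0.0174\,\xi .$$
It follows that $1/5<\pi<0.229$, that $\xi>0$, and that $v-\pi<1.27\cdot10^{-4}$. Moreover, $L\le1+\ell$ implies $L\le1/(1-v)<1.298$. Hence
$$1.25<T=Lv/\pi<1.3 .$$

Call an item *small* if $\pi\le1/5$. At most four items of the bin are not small, so at most four are bad. A small item satisfies
$$v\ge\frac{\ell}{1+\ell}=\frac{\pi}{1-(\xi+1/5-\pi)}\ge\pi+\pi\big(\xi+\tfrac15-\pi\big).$$
If it is marked, the mark costs it at most $0.0174(v-1/5)\le0.0174(v-\pi)$. In either case its balance is at least $0.98\,\pi(\xi+1/5-\pi)$. Let $R$ be the total share of the small items.

- If $R\ge0.08$, their total balance is at least $0.0784\,\xi>4\cdot0.0174\,\xi$.
- If $0.01\le R<0.08$, their total balance is at least $0.98\cdot0.01\cdot0.12>4\cdot1.27\cdot10^{-4}$.
- If $R<0.01$, some item has share above $(0.99-0.229)/3>1/4$. This item is not marked, so at most three items are bad and their total debt is below $4\cdot10^{-4}$. The item has $L\le T<1.3$. If $L\ge1.24$, it is a reserve. Otherwise $v-\pi=\pi(T/L-1)>0.002$.

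In each case the debts are covered, and the theorem follows. $\square$

### 4.2 Lower bound

A *gadget* is a weighted point set with two disjoint sets of centers $S$ and $O$, possibly of different sizes, that satisfy three conditions.

- **(G1)** Among $C=S\cup O$, each point $x$ has its nearest center $o_x$ in $O$ and its second nearest center $s_x$ in $S$.
- **(G2)** Every cluster $X_o$ has gain $1$.
- **(G3)** For all $s\in S$ and $o\in O$, moving every point $x\notin X_o$ with $s_x=s$ from $s$ to a center in $C\setminus\{s_x,o_x\}$ increases the cost by at least $1$.

In a gadget, no swap improves $S$. When $s$ is swapped for $o\in O$, the points of $X_o$ save at most $1$. No other point saves anything, and those served by $s$ lose at least $1$ in total. A union of gadgets placed sufficiently far apart is again a gadget.

**Gadget A.** Let $D=\sqrt5/2+\sqrt2$ and $h=5/(4D)$. Let $S$ consist of the $32$ vertices and the $80$ edge midpoints of the cube $[0,2D]^5$. On each of the $160$ half-edges, place:

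- a center $o\in O$ at distance $\sqrt5/2$ from the midpoint, and hence $\sqrt2$ from the vertex;
- a point of weight $4/5$ at distance $h/5$ from $o$, toward the midpoint;
- a point of weight $1/5$ at distance $4h/5$ from $o$, toward the vertex.

Each $o$ is the centroid of its two points, and its cluster has cost $4h^2/25=c_0$. Since $\sqrt2-\sqrt5/2=3h/5$, both points are at distance $m=(D-h)/2\approx1.02$ from their nearer endpoint, and within $0.4$ of $o$. Their squared distance to the farther endpoint is $(m+h)^2=m^2+5/4$.

Every remaining center is also at squared distance at least $m^2+5/4$ from these points. Those on the same edge are at distance at least $m+\sqrt5/2$. Those on an adjacent edge are at squared distance at least $m^2+2$. Those on a disjoint edge are at distance at least $2D$. This proves (G1).

Sending both points of a cluster to the midpoint costs $m^2+1/4$. By (1) this equals $c_0+5/4$, so the gain is $m^2-c_0=1$. This proves (G2).

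A midpoint serves two points of weight $4/5$, and a vertex serves five points of weight $1/5$, all from different clusters. After excluding any one cluster, weight at least $4/5$ remains, and it loses at least $\frac45\cdot\frac54=1$. This proves (G3).

Here $|S|/|O|=112/160=7/10$. With $c=c_0$, equation (2) gives
$$|S|/|O|=\theta+Nc. \tag{5}$$

**Gadget B.** Fix a rational $\mu\in(0.34,0.35)$ and an integer $u\ge11$, and let $j=\lceil u(1-2\mu)/\mu\rceil$. Let $O$ and $S$ be the vectors in $\{0,\pm1\}^{u+j}$ with exactly $j$ and exactly $j+1$ nonzero coordinates, respectively. For each $o\in O$ and each zero coordinate $i$ of $o$, place the two points $o\pm\mu e_i$, each with weight $1/(2u(1-2\mu))$.

The point $o\pm\mu e_i$ is at distance $\mu$ from $o$ and $1-\mu$ from $o\pm e_i\in S$. Its squared distance to every other integer vector is at least $1+\mu^2=(1-\mu)^2+2\mu$. This proves (G1). Each cluster has cost $c=\mu^2/(1-2\mu)$ and gain $((1-\mu)^2-\mu^2)/(1-2\mu)=1$, which is (G2). Each $s\in S$ serves $j+1$ points from different clusters, so the loss in (G3) is at least $j\mu/(u(1-2\mu))\ge1$.

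Double counting gives $|S|/|O|=2u/(j+1)>1$. As $u\to\infty$ and $\mu\to\mu_0$,
$$\frac{|S|}{|O|}\to\frac{2\theta}{1-\theta},\qquad \theta+Nc\to\theta+\frac{\theta(1+\theta)}{1-\theta}=\frac{2\theta}{1-\theta}.$$
So Gadget B satisfies (5) up to an error $o(1)$.

*Proof of Theorem 2.* Let $E=|S|-|O|>0$ in Gadget B. Take $E$ copies of A and $48$ copies of B, far apart in a common space, and let $C=S\cup O$. The union has $|S|=|O|=k$ for some $k$, and $S$ is a local optimum.

Multiply (5) by the number of clusters in each copy and sum over the copies. This gives $k=\theta k+N\,\mathrm{cost}(O)+o(k)$. By (G2), $\mathrm{cost}(S)=\mathrm{cost}(O)+k$. Hence
$$\frac{\mathrm{cost}(S)}{\mathrm{cost}(O)}\to1+\frac N{1-\theta}=\rho^*.$$
Appendix B shows that $O$ is globally optimal. $\square$

All weights are rational, so the instance can also be written as an unweighted multiset.

## 5 Conclusions

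The locality gap of single-swap local search for Euclidean $k$-means is $\rho^*=10.3621\ldots$. The worst case combines a region where the local optimum has too few centers with a region where it has too many, and no single center can profitably move between them.

Like the lower bound of [10], ours uses a finite candidate set and growing dimension. Theorem 1 also applies when every point of $\mathbb R^d$ is a candidate, but we do not claim that it is tight in that special case. The exact gap for each fixed swap size $p\ge2$ remains open.

## A Additional proofs for the upper bound

We prove Lemma 2. If $\Lambda=\sum_j\ell_j=0$, then $F>0$ and there are no reserves. Assume from now on that $\Lambda>0$.

### A.1 A family of bounds on $F$

For $\mu\in(0,1)$, define
$$K=N\mu(1-\mu),\qquad \delta=N\mu(1-2\mu)-(1-\theta),\qquad \zeta=\mu(g+\Lambda)+c/\mu-(1-\mu)g .$$
Then $W_j\le\zeta+(1-\mu)L_j$. The number
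$$\eta=1-(1-\theta)g+Nc+N\mu^2\Lambda=1+N\mu\zeta+g\delta$$
is positive, and $F=\eta-\sum_j\ell_j(1/L_j+N\mu^2)$. Using $\sum_j\ell_j/W_j\le1$, we obtain
$$F\ge\sum_j\frac{\ell_j}{W_j}\Big[\eta-\big(\zeta+(1-\mu)L_j\big)\Big(\frac1{L_j}+N\mu^2\Big)\Big]=\sum_j\frac{\ell_j}{W_j}\Phi(L_j), \tag{6}$$
where
$$\Phi(L)=g\delta+(K-1/L)(\zeta-\mu L).$$

If $g\le0$, every $L_j$ equals $1$ and there are no reserves. At $\mu=\mu_0$ we have $K=1$ and $\delta=0$ by (2), so $F\ge0$ and (a) holds.

Assume now that $g>0$, so that $1\le L_j\le1+g$. By (2),
$$1-K=N(\mu_0-\mu)(1-\mu_0-\mu),\qquad \delta=N(\mu_0-\mu)(2\mu+2\mu_0-1).$$
The function $2\mu+2\mu_0-1-1.1\mu(1-\mu_0-\mu)$ is increasing for $\mu>0$ and positive at $0.21$. Hence
$$\delta\ge1.1\,\mu(1-K)\ge0\qquad\text{for }\mu\in[0.21,\mu_0]. \tag{7}$$

Let $\zeta^\circ=\mu(1+1.1g)$. By continuity, we can choose $\mu\in[0.21,\mu_0]$ so that one of the following holds:

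- (i) $\zeta=\zeta^\circ$;
- (ii) $\mu=\mu_0$ and $\zeta>\zeta^\circ$;
- (iii) $\mu=0.21$ and $\zeta<\zeta^\circ$.

Put $B_j=\zeta^\circ-\mu L_j\in[0,1.1\mu g]$. We claim that
$$\frac{\ell_j}{W_j}\Phi(L_j)\ge\Big(1-\frac1{L_j}\Big)\frac{\ell_jB_j}{L_j+B_j}\ge0 \tag{8}$$
for every $j$ in cases (i) and (ii), and for every $j$ with $L_j\le1/K$ in case (iii).

In case (i), (7) gives $\Phi(L_j)\ge(1-1/L_j)B_j$, and we have $W_j\le L_j+B_j$. In case (iii), both inequalities persist, since $\zeta$ is smaller and $K-1/L_j\le0$. In case (ii), $K=1$ and $\delta=0$, so (8) holds with $\zeta-\mu L_j\ge B_j$ in place of $B_j$, and its middle expression is increasing in $B_j$. This proves the claim.

A reserve has $L_j\le1.3$, and $1/K>1.36$ in case (iii), so (8) applies to every reserve. A reserve also has $g\ge0.24$, $\ell_j\in[0.31,1]$ and $B_j=\mu(1-\ell_j+0.1g)<0.3$. Thus
$$\ell_jB_j\ge0.21\,\ell_j(1.024-\ell_j)\ge0.21\cdot0.024 .$$
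Its term in (6) is therefore at least $0.193\cdot0.21\cdot0.024/1.6>6\cdot10^{-4}$. This proves (a), unless we are in case (iii) and $\Phi(L_j)<0$ for some $j$ with $L_j>1/K$.

### A.2 The remaining case has one dominant item

Now $\mu=0.21$, $K\approx0.73379$ and $\delta\approx0.06629$. Order the sizes so that $\ell_1\ge\ell_2\ge\cdots$. For the index with $\Phi(L_j)<0$, both $K-1/L_j$ and $\mu L_j-\zeta$ are positive. Both increase with $L_j$, so $\Phi(L_1)<0$ as well. Write $\ell=\ell_1$, $t=\Lambda-\ell$ and $L=L_1=g+\ell\le2$. Then
$$(K-1/L)\,B>g\delta,\qquad\text{where } B=\mu L-\zeta=0.79g-0.21t-c/0.21>0. \tag{9}$$
Since $B\le0.79g$, we get
$$1/L<K-\delta/0.79<0.65. \tag{10}$$
In particular, index $1$ is not a reserve. If $t=0$, then $F\ge g/L-(1-\theta)g\ge0$ and (a) holds. So assume $t>0$, and define
$$e=t-\frac1t\sum_{j>1}\ell_j^2\ \ge\ t-\ell_2\ \ge\ 0 .$$

For any $\alpha,\beta>0$ with $\nu=\alpha^2+\beta^2<1$, we have
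$$c\ge2\alpha\beta\sqrt{\ell t}-\nu\big(\alpha^2(g+t)+\beta^2(g+\ell)\big)+\beta^2(1-\nu)e. \tag{11}$$
To see this, take the numbers $W_j$ for the parameter $\nu$, and put $a_1=\alpha$ and $a_j=\beta\sqrt{\ell_j/t}$ for $j>1$. By Cauchy–Schwarz and $\sum_j\ell_j/W_j\le1$,
$$(\alpha\sqrt\ell+\beta\sqrt t)^2\le\sum_ja_j^2W_j=c+\nu^2(g+\ell+t)+(1-\nu)\big(\alpha^2\ell+\beta^2(t-e)\big).$$
This rearranges to (11).

We next show that $t<0.6g$. Taking $\alpha^2=\beta^2=0.105$ in (11) gives
$$B\le g+0.105(\ell-t)-\sqrt{\ell t}.$$
Suppose $t\ge0.6g$, and let $y=\sqrt{\ell/g}$. By (10), $g>0.53$, so $y<1.4$. We obtain $B/g\le0.937+0.105y^2-0.774y$.

- If $y\ge1$, then $(K-1/L)B/g\le0.234\cdot0.268<0.064$.
- If $y\le1$, then $1/L\ge1/(1+y^2)\ge1-y/2$. Hence $(K-1/L)B/g\le(y/2-0.266)(0.937-0.669y)<0.064$.

Both cases contradict (9). Therefore $t<0.6g$, and
$$p:=\frac t{g+t}<\frac38 .$$
Each reserve has size above $0.31$, so there is at most one reserve. Also $v_j\le p$ for $j>1$, so a reserve can exist only if $p>1/4$.

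### A.3 Completing the proof

Using $L_j\ge1$ and $L_j\ge g+\ell_j$,
$$\sum_{j>1}v_j-p=\sum_{j>1}\frac{\ell_j(g+t-L_j)}{L_j(g+t)}\le\sum_{j>1}\frac{\ell_j(t-\ell_j)}{g+t}=pe.$$
For constants $a,b>0$ chosen below, put $n=a(1-p)+b$. Apply (11) with $\alpha^2=a(1-p)\sqrt p$ and $\beta^2=b\sqrt p$, so that $\nu=n\sqrt p$. This gives
$$F\ge\frac gL-(1-\theta)g-p+Np\Big[2\sqrt{ab\,g\ell}-n\big((a+b)g+b\ell\big)\Big]+\Gamma_0e,$$
where $\Gamma_0=\sqrt p\,\big(Nb(1-n\sqrt p)-\sqrt p\big)$.

We compare this expression with its value at $g=\ell=1$. Let $\sigma=2-L=(1-g)+(1-\ell)$ and $\chi=1/(1+\sqrt{1-\sigma})$. By (10), $\sigma<0.462$ and $\chi\in[0.5,0.58]$. We have
$$\sqrt{g\ell}\ge\sqrt{1-\sigma}=1-\chi\sigma,\qquad \frac gL=\frac12+\frac{(1-\ell)-(1-g)}{2L},\qquad \chi\le\frac1L<0.65 .$$
Consequently,
$$F\ge H+\Gamma_0e+\Gamma_1(1-\ell)+\Gamma_2(1-g), \tag{12}$$
where
$$\begin{aligned}H&=\theta-\tfrac12-p+Np\big(2\sqrt{ab}-n(a+2b)\big),\\ \Gamma_1&=\chi/2-Np\big(2\chi\sqrt{ab}-bn\big),\\ \Gamma_2&=0.147-Np\big(2\chi\sqrt{ab}-(a+b)n\big).\end{aligned}$$
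For both choices of $(a,b)$ below, $n\sqrt p$ is increasing on $[0,3/8]$.

**The range $0.3<p<3/8$.** Take $a=0.245$ and $b=0.18$, so that $\sqrt{ab}=0.21$. Then $n\ge0.3331$ and $n\sqrt p\le0.204$. Since $Nb(1-n\sqrt p)>0.63>\sqrt p$, we have $\Gamma_0\ge0$. Substitution gives
$$H\ge0.0275-0.28p+0.655p^2,\qquad \Gamma_2\ge0.147-0.452p .$$
As $\Gamma_1$ is linear in $\chi$, checking $\chi=0.5$ and $\chi=0.58$ gives
$$\Gamma_1\ge\min\{0.25-0.665p,\ 0.29-0.813p\}\ge0.147-0.452p .$$
If $0.147-0.452p\ge0$, then $F\ge H>0.002$, because the quadratic bound on $H$ is increasing for $p\ge0.3$. Otherwise,
$$F\ge H+0.462(0.147-0.452p)\ge0.0954-0.489p+0.655p^2>0.004 .$$
There is at most one reserve, so (a) holds.

**The range $p\le0.3$.** Take
$$a=5c_0(5/2)^{1/4}\approx0.245122,\qquad b=5c_0(2/5)^{1/4}\approx0.155029 .$$
Then $2\sqrt{ab}=10c_0<0.39$, $Np\le1.327$, $n\ge0.3266$ and $n\sqrt p\le0.179$. Hence
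$$\begin{aligned}\Gamma_0&\ge\sqrt p\,(0.562-\sqrt p)\ge0,\\ \Gamma_1&\ge\chi/2-1.327(0.39\chi-0.0506)>0,\\ \Gamma_2&\ge0.147-1.327(0.2262-0.1306)>0.02 .\end{aligned}$$

Put $q=p-1/5$. Since $(0.8a+b)(a+2b)=5c_0^2(13+4\sqrt{10})=5c_0$, we have
$$2\sqrt{ab}-n(a+2b)=5c_0+a(a+2b)q .$$
As a polynomial in $q$, $H$ has constant term $\theta+Nc_0-7/10$, which is exactly zero by (2). Thus $H=-h_1q+h_2q^2$, where
$$h_2=Na(a+2b)\approx0.60193,\qquad h_1=1-5Nc_0-h_2/5\approx0.01738 .$$
It follows that $H\ge0$ for $q\le0$, and $H\ge0.6\,q(q-0.029)$ for $q\ge0$.

If there is a reserve, then $q>0.05$ and $F\ge H>6\cdot10^{-4}$, so (a) holds. If there is no reserve and $F\ge0$, then (a) holds again.

Finally, suppose $F<0$. Then $0<q<0.029$, so $v_2\le p<0.229$, and
$$F\ge H\ge-0.6\cdot0.0145^2>-1.27\cdot10^{-4}.$$
By (12), $0.02(1-g)<1.27\cdot10^{-4}$. So $g>0.99$ and $g+t=g/(1-p)>1$. Hence $L_2\le g+t$, and
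$$p-v_2\le\frac{t-\ell_2}{g+t}\le e .$$
For $p\in[0.2,0.229]$ we have $\Gamma_0>0.03$. Therefore (12) yields
$$F\ge0.0174\big(-q+(p-v_2)+(1-g)\big)=-0.0174\big(v_2-\tfrac15-(1-g)\big).$$
This is (b) with $j=2$. $\square$

## B Additional proofs for the lower bound

**Lemma 3.** *In the instance of Section 4.2, $O$ is an optimal $k$-means solution in $\mathbb R^d$.*

*Proof.* Let $\lambda=0.04$. Every cluster $X_o$ has centroid $o$ and weight $M_o\ge1$. For every unit vector $z$,
$$\sum_{x\in X_o}w_x\langle x-o,z\rangle^2\le\lambda ,$$
because the sum is at most $c_0$ in Gadget A and at most $\mu^2/(u(1-2\mu))$ in Gadget B.

Define $y_x=\|x-o_x\|^2+\lambda/M_{o_x}\le0.2$. Points in different clusters are at distance at least $2-0.8$ in A and at least $\sqrt2-0.7$ in B. Any two such points $x,x'$ therefore satisfy $\|x-x'\|^2\ge y_x+y_{x'}$.

For a nonempty $Y\subseteq X$ with weight $W$ and optimal $1$-means cost $c(Y)$, define
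$$E(Y)=2W\Big(c(Y)+\lambda-\sum_{x\in Y}w_xy_x\Big)=\sum_{x,x'\in Y}w_xw_{x'}\big(\|x-x'\|^2-y_x-y_{x'}\big)+2\lambda W,$$
where the second equality is (1). We claim that $E(Y)\ge0$. Pairs from different clusters contribute nonnegative terms, so it suffices to consider $Y\subseteq X_o$.

Let $m$ be the centroid of $Y$, and let $z$ be a unit vector with $\langle m-o,z\rangle=\|m-o\|$. By Cauchy–Schwarz,
$$W\|m-o\|=\sum_{x\in X_o}w_x\Big(\mathbf 1[x\in Y]-\frac W{M_o}\Big)\langle x-o,z\rangle\le\sqrt{\lambda W(1-W/M_o)} .$$
By (1),
$$\frac{E(Y)}{2W}=\lambda\Big(1-\frac W{M_o}\Big)-W\|m-o\|^2\ge0,$$
which proves the claim.

Now sum the claim over any partition of $X$ into at most $k$ parts. The cost of the partition is at least $\sum_xw_xy_x-k\lambda=\mathrm{cost}(O)$. $\square$
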